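# The Minimax Regret of Planning against Changing Transition Models, within a Factor log H for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planning step of model-based offline preference-based reinforcement learning. A policy is updated against $T$ changing reward and transition models and is compared with the best fixed history-dependent policy. The analysis of Model-based Conservative Planning (MCP) bounds this regret by $O(\sqrt{T\log A})$ for $A$ actions, whatever the transition class. We show that this bound is false and determine what replaces it.

We assume horizon $H$, finitely many actions, arbitrary trajectory rewards in $[0,1]$, and that each model is revealed after its round. For every sequence of transition models, we prove a lower bound for all planners, including those told the sequence in advance. One planner, told nothing, matches it within a factor $O(\log H)$. Both bounds measure how well a single trajectory identifies its model, and as $T\to\infty$ they reduce to Rényi capacities of order two.

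For time-homogeneous factored models with $k$ parameters, the minimax regret is $\Theta(\min\{T,H^{(k+2)/4}\sqrt T\})$, with constants depending on the class. The same holds for kernelized nonlinear regulators with uniformly exciting features. Finally, we give a valid optimization bound for the offline problem, which depends only on model differences along the comparator. We make no claim of computational efficiency.

## 1 Introduction

Preference-based reinforcement learning (PbRL) learns from comparisons of trajectories [Christiano et al., 2017]. Its rewards may depend on the whole trajectory, so its policies must be allowed to use the whole history. Offline methods with partial-coverage guarantees optimize such a policy against the least favorable model that fits the data [Uehara & Sun, 2021; Zhan et al., 2023].

MCP [Anonymous] solves this game by alternation. Each round selects a conservative reward and transition model for the current policy, and then takes a mirror descent step in that model. Lemma C.4 of that paper bounds the resulting regret by $2\sqrt{2T\log A}$ when rewards lie in $[0,1]$. All three of its main theorems take their optimization error from this lemma.

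The proof averages state-wise regret bounds over the comparator's state distribution, as one does for fixed dynamics [Even-Dar et al., 2009]. Here that distribution changes in every round. Section 3.1 gives a two-step example on which MCP has linear regret.

It is then natural to ask what the best policy update can guarantee for a given transition class. Known nearly tight results concern unrestricted transitions, for which regret is exponential in $H$ (Table 1). They do not give the answer for general function classes, or for the factored and kernelized classes on which MCP is instantiated.

**Table 1:** Regret against changing transitions. The quantities $\Gamma_j$ are given in Definition 1.

| Work | Transitions | Feedback | Upper bound | Lower bound |
|---|---|---|---|---|
| Fan et al. [2024] | All kernels on a tree | Full | $\sqrt{T\log(\#\text{pure policies})}$ | Matches up to logarithms |
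| Wang et al. [2026] | All kernels on $S$ states | Bandit | Order $\sqrt{(SA)^HT}$ | Same order |
| MCP, Lemma C.4 | Any class | Full | $\sqrt{T\log A}$ (refuted here) | None |
| This paper | Any class, any sequence | Full | $26\sum_{j\le\log_2H}\Gamma_j$ | $\frac1{12}\max_j\Gamma_j$ |

We answer the question within a factor $O(\log H)$ for every class and every $T$ (Theorem 4.1). The answer holds sequence by sequence, and both ends of the remaining gap are attained. It gives the exact exponent of $H$ for factored models and for regulators with exciting features. For classes that choose each transition from a finite list, it shows that small average regret first becomes possible after about $e^{CH}$ rounds, where $C$ is a Shannon capacity. For the offline problem, it gives an optimization error of $O(\sqrt{H\log A/T})$ plus a squared Hellinger error along the comparator (Theorem 4.4).

## 2 Preliminaries

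**Markov Decision Processes.** There are $2\le A<\infty$ actions and a fixed initial state $s_0$. For $0\le h<H$, let $\mathcal X_h$ be the set of histories $x=(s_0,a_0,\dots,s_h)$. A trajectory is $\tau=(x_{H-1},a_{H-1})$, and $x_h$ denotes its prefix of depth $h$. For a transition model $P=(P_h)$ and a history-dependent policy $\pi$, define

$$L_P(x)=\prod_{i<h}P_i(s_{i+1}\mid s_i,a_i),\qquad \pi[x]=\prod_{i<h}\pi(a_i\mid x_i).$$

The history $x$ has probability $\pi[x]L_P(x)$. We write $d_P^\pi$ for the trajectory law, $\mathbb E_{\pi,P}$ for its expectation, and $J(\pi;r,P)=\mathbb E_{\pi,P}[r(\tau)]$. Rewards take values in $[0,1]$. For continuous states, the $P_h$ are densities and sums over states are integrals. We set $0/0=0$.

**Planning against Changing Models.** In round $t=1,\dots,T$, the planner chooses $\pi_t$ and then receives a reward function $r_t$ and a model $P^t$. With $L_t=L_{P^t}$ and $J_t(\pi)=J(\pi;r_t,P^t)$, its regret is

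$$\mathfrak R_T=\sup_\pi\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big).$$

This is the quantity defined in Appendix C of the MCP paper.

**Minimax Regret.** Let $\mathfrak R_T^\star(\mathcal P)$ be the smallest worst-case regret when the $P^t$ lie in a known class $\mathcal P$ and the rewards are arbitrary. Let $\mathfrak R^\star(P^{1:T})$ be the same quantity when the whole transition sequence is announced beforehand. Our lower bounds also apply to the expected regret of randomized planners. Our planner is deterministic, so its guarantees hold when $(r_t,P^t)$ is chosen after seeing $\pi_t$.

## 3 Likelihood-Weighted Planning

### 3.1 Algorithm Formulation

We first show how the MCP update fails.

**Example (linear regret of MCP).** Let $H=2$ and let the actions be $\pm1$. At $s_0$, action $-1$ leads to a state where all rewards are zero. Action $+1$ leads to $s_1\in\{\pm1\}$. There are two transition models, indexed by $i=\pm1$, and model $i$ gives $s_1=i$ probability $3/4$. There are two rewards, indexed by $\sigma=\pm1$, which after action $+1$ equal

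$$r^\sigma(\tau)=\tfrac12\mathbf 1\{a_1=\sigma\}+\tfrac12\mathbf 1\{s_1\ne\sigma\}.$$

Let the behavior and reference policies always start with action $-1$. MCP's penalties and reference term then vanish, so it selects the model that minimizes the return of $\pi_t$.

The action values at the two states $\pm1$ differ by a constant. Mirror descent therefore keeps the same action distribution $p_t$ at both. The selected model has $i=\sigma$ and $p_t(\sigma)\le1/2$, so $J_t(\pi_t)\le3/8$. The policy $a_0=+1$, $a_1=s_1$ earns $1/2$ in every model. Hence $\mathfrak R_T\ge T/8$, contradicting Lemma C.4 for large $T$.

The comparator here is not covered by the data. The example refutes the lemma, but does not by itself refute the offline theorems that use it.

The remedy starts by weighting the update at $x$ by the likelihood $L_t(x)$. We give each history an inverse learning rate $w_t(x)\ge0$, called its *weight*. The instability of a round is measured by

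$$\Theta_t(\tau)=\max_{h<H}\frac{L_t(x_h)}{L_t(x_h)+w_t(x_h)}.\tag{3.1}$$

This is a maximum along the trajectory, where a separate analysis of each history would give a sum. Subtracting $3\Theta_t$ from the reward lets us pay for it under the comparator's trajectory law only.

### 3.2 Algorithm Implementation

**Choice of Weights (Line 2).** Put $\ell=\lfloor\log_2H\rfloor$. For $j=0,\dots,\ell$, define

$$h_j=H-2^j,\qquad n_j=2^j\log_2A.$$

We call the depths $h_j$ *checkpoints*. The actions from depth $h_j$ onward can encode $n_j$ bits. For $y\in\mathcal X_{h_j}$, set

$$w_1(y)=0,\qquad w_{t+1}(y)=w_t(y)+\frac1{n_j}\cdot\frac{L_t(y)^2}{L_t(y)+w_t(y)}.\tag{3.2}$$

At all other depths, set

$$w_t(x)=\max_a\sum_{s'}w_t(x,a,s').\tag{3.3}$$

**Soft Evaluation (Line 4).** At depth $H-1$, let $q_t(x,a)=L_t(x)\,(r_t-3\Theta_t)(x,a)$. Proceed backward through

$$v_t(x)=w_t(x)\log\sum_a\pi_t(a\mid x)e^{q_t(x,a)/w_t(x)},\qquad q_t(x,a)=\sum_{s'}v_t(x,a,s').\tag{3.4}$$

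Where $w_t(x)=0$, take $\pi_t(\cdot\mid x)=\pi_0(\cdot\mid x)$ and $v_t(x)=\max_aq_t(x,a)$.

> **Algorithm 1: Likelihood-Weighted Planning (LWP)**
>
> **Input:** a policy $\pi_0$ with full support, uniform by default.
> 1. Set $G_0\equiv0$. For $t=1,\dots,T$, repeat Lines 2–5.
> 2. Compute $w_t$ from (3.2)–(3.3), unless other weights are supplied.
> 3. Play $\pi_t(a\mid x)\propto\pi_0(a\mid x)\exp\big(G_{t-1}(x,a)/w_t(x)\big)$.
> 4. Receive $(r_t,P^t)$ and compute $q_t$ from (3.4).
> 5. Set $G_t=G_{t-1}+q_t$.

## 4 Theoretical Analysis

We first define the quantity that governs the regret. Proofs for this section are in Appendices B and C.

**Definition 1 (Identifiability Profile).** For $L\in[0,\infty)^T$ and $n\ge1$, let

$$\Lambda_n(L)=\inf_{w>0}\Big\{nw+\sum_{t=1}^T\frac{L_t^2}{L_t+w}\Big\}.$$

With $L(y)=(L_1(y),\dots,L_T(y))$, the profile of a sequence $P^{1:T}$ is

$$\Gamma_j=\sup_\pi\sum_{y\in\mathcal X_{h_j}}\pi[y]\,\Lambda_{n_j}(L(y)),\qquad j=0,\dots,\ell.$$

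If all models coincide, $\Gamma_j$ has order $\min\{T,\sqrt{Tn_j}\}$. If some policy can read the round index from its history at depth $h_j$, then $\Gamma_j=T$. Later checkpoints reveal more about the model but leave fewer actions with which to use that information.

**Theorem 4.1.** *For every sequence $P^{1:T}$,*

$$\mathfrak R^\star(P^{1:T})\ge\frac1{12}\max_{0\le j\le\ell}\Gamma_j.$$

*For every such sequence and all rewards, LWP with its default inputs satisfies*

$$\mathfrak R_T\le26\sum_{j=0}^{\ell}\Gamma_j.$$

*Consequently, for every class $\mathcal P$ and every $T$, the worst-case regret of LWP is at most $312(\ell+1)\,\mathfrak R_T^\star(\mathcal P)$.*

LWP is given neither $\mathcal P$ nor $T$. Advance knowledge of all the transition models therefore saves at most a factor $O(\log H)$.

The profile has an information-theoretic form. Each policy defines a channel whose input is the model and whose output is the history.

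**Definition 2 (Capacity of a Transition Class).** For $\alpha>1$, let

$$\mathsf C_\alpha(h)=\sup_{\pi,\rho}\ \frac{\alpha}{\alpha-1}\log\sum_{x\in\mathcal X_h}\pi[x]\big(\mathbb E_{P\sim\rho}L_P(x)^\alpha\big)^{1/\alpha},$$

where $\rho$ ranges over finitely supported distributions on $\mathcal P$. This is the order-$\alpha$ capacity [Sibson, 1969] of the best such channel.

**Corollary 4.2 (Rényi capacity).** *For every $\mathcal P$, $T$ and $\alpha\in(1,2]$,*

$$\mathfrak R_T^\star(\mathcal P)\le52\,T\sum_{j=0}^\ell\Big(\frac{n_je^{\mathsf C_\alpha(h_j)}}{T}\Big)^{1-1/\alpha}.$$

*The case $\alpha=2$ is asymptotically tight within $O(\log H)$:*

$$\liminf_{T\to\infty}\frac{\mathfrak R_T^\star(\mathcal P)}{\sqrt T}\ge\frac16\max_j\sqrt{n_je^{\mathsf C_2(h_j)}}.$$

Next we show that neither the sum nor the maximum in Theorem 4.1 can be replaced by the other.

**Proposition 4.3 (Both ends are attained).** *There is a universal constant $c_0$ such that the following holds. For $\ell\ge1$, take $A=2$, $H=2^\ell+1$, $U=(\ell+1)2^\ell$ and $T=(\ell+1)U$. There are two sequences, each with $U\le\Gamma_j\le c_0U$ for all $j$. The first has $\mathfrak R^\star\ge\ell U/4$, and the second has $\mathfrak R^\star\le c_0U$.*

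We now return to offline learning, where the models are accurate along a covered comparator and may be arbitrary elsewhere. Write $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

**Theorem 4.4 (Optimization error).** *Fix a model $\widehat P$. Run LWP with uniform $\pi_0$ and fixed weights $w=\lambda L_{\widehat P}$, where $\lambda=\sqrt{48T/(H\log A)}$. For all sequences $(r_t,P^t)$ and every comparator $\pi$,*

$$\sum_t\big(J_t(\pi)-J_t(\pi_t)\big)\le14\sqrt{TH\log A}+48\sum_tD^2\big(d^\pi_{P^t},d^\pi_{\widehat P}\big).$$

*Conversely, let $H\ge2$ and $\epsilon\in(0,1]$. There are $\widehat P$ and a class $\mathcal P$ with $D^2(d_P^\pi,d_{\widehat P}^\pi)\le\epsilon$ for all $\pi$ and $P\in\mathcal P$, such that*

$$\mathfrak R_T^\star(\mathcal P)=\Omega\big(\min\{T,\sqrt{TH\log A}\}+\epsilon T\big).$$

This gives a valid replacement for Lemma C.4. Recall that MCP selects $(r_t,P^t)$ to minimize

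$$J(\pi_t;r,P)-\mathbb E_{\mu_{\rm ref}}[r]+\mathcal E(r,P),$$

where $\mu_{\rm ref}$ is a reference distribution and $\mathcal E\ge0$ is its data penalty. Let $(r^\star,P^\star)$ be the true model, and write $J(\pi)=J(\pi;r^\star,P^\star)$.

**Corollary 4.5 (Offline planning).** *Suppose the model classes contain $(r^\star,P^\star)$. Combine MCP's model selection with the planner of Theorem 4.4, and let $\bar\pi$ be the uniform mixture of the iterates. For every $\pi$,*

$$J(\pi)-J(\bar\pi)\le14\sqrt{\frac{H\log A}{T}}+\mathcal E(r^\star,P^\star)+\frac1T\sum_t\Big(e_t(\pi)+48D^2\big(d^\pi_{P^t},d^\pi_{\widehat P}\big)\Big),$$

*where $e_t(\pi)=J(\pi)-J_t(\pi)-\mathbb E_{\mu_{\rm ref}}[r^\star-r_t]$.*

The terms $\mathcal E(r^\star,P^\star)$ and $e_t(\pi)$ are the statistical errors already present in the MCP analysis. We do not rederive its estimates of them. The new term is at most twice the sum of the total variation errors of $P^t$ and $\widehat P$ along $\pi$, so it involves no other policy.

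## 5 Specialized Structures on Dynamics

We now evaluate the minimax regret for the two structured classes of the MCP paper and for one time-inhomogeneous family. In this section, constants may depend on the class and on $A$, but not on $T$ or $H$. Proofs are in Appendix D.

### 5.1 Kernelized Nonlinear Regulators

A kernelized nonlinear regulator [Kakade et al., 2020] evolves as $s'=W\phi(s,a)+\varepsilon$, with $\varepsilon\sim\mathcal N(0,\zeta^2I_{d'})$ and $\zeta>0$. The known features $\phi(s,a)\in\mathbb R^d$ have norm at most one. The class contains all $W$ with $\|W\|_F\le c_W$, where $c_W>0$, and a model uses the same $W$ at every step. The features are *uniformly exciting* if, for some $\gamma>0$,

$$\frac1A\sum_a\phi(s,a)\phi(s,a)^\top\succeq\gamma I\quad\text{for all }s.$$

**Theorem 5.1.** *For uniformly exciting features,*

$$\mathfrak R_T^\star(\mathcal P)=\Theta\big(\min\{T,\ H^{(dd'+2)/4}\sqrt T\}\big).$$

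*The upper bound does not need excitation.*

The number of parameters enters statistical error bounds as a polynomial factor. In the planning regret, it enters the exponent of the horizon.

### 5.2 Factored Models

Let states lie in $\{1,\dots,B\}^d$ with $B\ge2$, and fix parent sets $\mathrm{pa}_1,\dots,\mathrm{pa}_d$. The class contains all time-homogeneous kernels

$$P(s'\mid s,a)=\prod_iP^{(i)}\big(s'[i]\mid s[\mathrm{pa}_i],a\big).$$

It has $k=A(B-1)\sum_iB^{|\mathrm{pa}_i|}$ free parameters.

**Theorem 5.2.** *For this class,*

$$\mathfrak R_T^\star(\mathcal P)=\Theta\big(\min\{T,\ H^{(k+2)/4}\sqrt T\}\big).$$

Time-homogeneous tabular MDPs with $S$ states are the case $k=SA(S-1)$. For fixed $S$ and $A$, their regret is thus polynomial in $H$, even against all history-dependent policies.

### 5.3 Step-Wise Classes

Let $\mathcal Q$ be a finite set of distributions on a finite state space. Let $\mathcal P$ contain every model with $P_h(\cdot\mid s,a)\in\mathcal Q$ for all $h,s,a$. Denote by $C=\min_q\max_{Q\in\mathcal Q}\mathrm{KL}(Q\|q)$ the Shannon capacity of $\mathcal Q$.

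**Theorem 5.3.** *Fix $\beta>0$ and let $T=\lceil e^{\beta H}\rceil$. If $\beta<C$, then $\mathfrak R_T^\star(\mathcal P)\ge T/96$ for all large $H$. If $\beta>C$, then $\mathfrak R_T^\star(\mathcal P)/T$ tends to zero exponentially fast in $H$.*

## 6 Discussion

The cost of planning against changing dynamics is determined, within $O(\log H)$, by how much a trajectory can reveal about its model. A class-independent bound of the kind claimed for MCP is impossible. Offline learning avoids the obstruction because it needs accuracy only along one comparator.

LWP works on the full history tree, so our upper bounds control the number of rounds and not the running time. The tight lower bounds use unrestricted trajectory rewards and arbitrary model sequences. They limit regret guarantees, and need not limit the iterations of every offline solver. We leave open a constant-factor characterization for all classes and the sharp rates for additive rewards.

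## References

Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.

Anonymous. Toward conservative planning from preferences in offline reinforcement learning. Manuscript under review.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

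E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

Z. Fan, C. Kroer, and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*, 2023.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 1981.

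Q. Liu, Y. Wang, and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*, 2022.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

O. Schlisselberg, T. Lancewicki, and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1969.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

Y. Wang, K. Ji, M. Shi, and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

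M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

# Appendix

## A Related Work

**Adversarial Transitions.** Abbasi-Yadkori et al. [2013] bound regret by the log-cardinality of the comparator class and give computational hardness results. Liu et al. [2022] obtain sublinear regret in Markov games when the comparator class or the opponent's class is small, and exponential lower bounds otherwise.

Under bandit feedback, Jin et al. [2023] allow a budget of transition corruption, Schlisselberg et al. [2026] allow adversarial transitions at a subset of steps, and Wang et al. [2026] treat unrestricted tabular transitions. Their feedback is weaker than ours, so the rates are not directly comparable. To our knowledge, nearly matching bounds for an arbitrary transition class or sequence are new.

**Extensive-Form Games.** Our problem is online linear optimization over a decision tree. The closest results are those of Fan et al. [2024], who allow every kernel on the tree, and counterfactual regret minimization [Zinkevich et al., 2007], from which we take the likelihood weighting.

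With adaptive local learners, the counterfactual decomposition gives a bound of order $\sqrt{\log A}\,\sup_\pi\sum_x\pi[x]\|L(x)\|_2$, summed over all depths. This is too large by $\sqrt H$ already for a single model, and for the classes of Theorems 5.1 and 5.2. The dilated entropy behind LWP is due to Hoda et al. [2010]. Weights adapted to the tree appear in Bai et al. [2022] and Fiegel et al. [2023].

**Other Techniques.** Rule (3.2) and the telescoping step in Lemma B.2 follow AdaHedge [de Rooij et al., 2014]. Subtracting a stability term from the payoff is a known device [Chen et al., 2021]. The function $\Lambda_n$ is a version of the $(\ell_1,\ell_2)$ interpolation functional. Its relation to partitions and Rademacher sums is due to Montgomery-Smith [1990].

## B Technical Proofs for General Transition Classes

We use two elementary inequalities. For $L,w\ge0$,

$$L\le w+\frac{L^2}{L+w}.\tag{B.1}$$

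For $1<\alpha\le2$ and $w>0$, we have $L^2/(L+w)\le L^\alpha w^{1-\alpha}$. Choosing $w=n^{-1/\alpha}\|L\|_\alpha$ in Definition 1 gives

$$\Lambda_n(L)\le2n^{1-1/\alpha}\|L\|_\alpha.\tag{B.2}$$

The first lemma is a Pinsker inequality whose weight may change along the trajectory.

**Lemma B.1.** *Fix $P$, a reward $r$ in $[0,1]$, policies $\pi,\pi'$ with $\pi$ of full support, and numbers $\eta(x)\in(0,\infty]$. Let $K(x)=\mathrm{KL}(\pi'(\cdot\mid x)\,\|\,\pi(\cdot\mid x))$. Then*

$$J(\pi';r,P)-J(\pi;r,P)\le\mathbb E_{\pi',P}\Big[\sum_h\frac{K(x_h)}{\eta(x_h)}+\frac98\min\{1,\max_h\eta(x_h)\}\Big].$$

*Proof.* Write $x_H=\tau$. Define

$$V(x,m)=\frac1m\log\mathbb E_{\pi,P}[e^{mr}\mid x],\qquad V(x,0)=\mathbb E_{\pi,P}[r\mid x].$$

Then $V\in[0,1]$ and $V(\tau,m)=r(\tau)$. The conditional cumulant generating function $\psi$ of $r$ has $0\le\psi''\le1/4$, and $V(x,m)=\int_0^1\psi'(um)\,du$. Hence $0\le\partial_mV\le1/8$.

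Let $M_h=\max_{i\le h}\eta(x_i)$ and $M_{-1}=0$. Let $\nu$ be the first $h$ with $\eta(x_h)>1$, or $H$ if there is none. Given $x_h$, the laws of $x_{h+1}$ under $\pi'$ and $\pi$ have divergence $K(x_h)$. On the event $h<\nu$, the variational formula for KL divergence gives

$$\begin{aligned}\mathbb E_{\pi',P}[V(x_{h+1},M_h)\mid x_h]&\le V(x_h,M_h)+\frac{K(x_h)}{M_h}\\&\le V(x_h,M_{h-1})+\frac{M_h-M_{h-1}}8+\frac{K(x_h)}{\eta(x_h)}.\end{aligned}$$

Summing over $h<\nu$ yields

$$\mathbb E_{\pi',P}V(x_\nu,M_{\nu-1})\le J(\pi;r,P)+\mathbb E_{\pi',P}\Big[\frac{M_{\nu-1}}8+\sum_h\frac{K(x_h)}{\eta(x_h)}\Big].$$

Finally, $r(\tau)\le V(x_\nu,M_{\nu-1})+\mathbf 1\{\nu<H\}$. Both $M_{\nu-1}$ and $\mathbf 1\{\nu<H\}$ are at most $\min\{1,\max_h\eta(x_h)\}$. ∎

**Lemma B.2.** *Run LWP with weights that are nondecreasing in $t$ and known before each round. For every $\pi$,*

$$\sum_t\big(J_t(\pi)-J_t(\pi_t)\big)\le\sum_x\pi[x]\,w_T(x)\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)+3\sum_t\mathbb E_{\pi,P^t}\Theta_t,$$

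*where $x$ ranges over histories of all depths.*

*Proof.* By induction, $|q_t(x,a)|$ and $|v_t(x)|$ are at most $3L_t(x)$, so the sums in (3.4) converge. Telescoping (3.4) over depths gives, for every $\pi$,

$$J_t(\pi)-3\mathbb E_{\pi,P^t}\Theta_t-v_t(s_0)=\sum_x\pi[x]\Big(\langle\pi(\cdot\mid x),q_t(x,\cdot)\rangle-v_t(x)\Big).\tag{B.3}$$

*Step 1: $v_t(s_0)\le J_t(\pi_t)$.* Let $\pi'(a\mid x)\propto\pi_t(a\mid x)e^{q_t(x,a)/w_t(x)}$, and let $\pi'$ be greedy for $q_t$ where $w_t(x)=0$. For this policy, the bracket in (B.3) equals $w_t(x)K(x)$, where $K(x)=\mathrm{KL}(\pi'(\cdot\mid x)\|\pi_t(\cdot\mid x))$. It vanishes where $L_t(x)=0$. With $\eta=L_t/w_t$ on the remaining histories,

$$v_t(s_0)=J_t(\pi')-\mathbb E_{\pi',P^t}\Big[3\Theta_t+\sum_h\frac{K(x_h)}{\eta(x_h)}\Big].$$

Since $\min\{1,\max_h\eta(x_h)\}\le2\Theta_t$, Lemma B.1 bounds this by $J_t(\pi_t)$.

*Step 2: the regret at one history.* Fix $x$ and omit it from the notation. Let $F(w,G)=w\log\sum_a\pi_0(a)e^{G(a)/w}$, with $F(0,G)=\max_aG(a)$. By Jensen's inequality, $F$ is nonincreasing in $w$. Moreover,

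$$v_t\ge F(w_t,G_t)-F(w_t,G_{t-1}),$$

with equality if $w_t>0$. The weights are nondecreasing and $F(w_1,0)=0$. Therefore

$$\sum_tv_t\ge F(w_T,G_T)\ge\langle\pi,G_T\rangle-w_T\,\mathrm{KL}(\pi\|\pi_0).$$

Sum (B.3) over $t$ and apply both steps. ∎

**Lemma B.3.** *Suppose $w\ge0$ and $w(x)\ge\sum_{s'}w(x,a,s')$ for all $a$ and all $x$ of depth $g,\dots,h-1$. For every $\pi$ and $P$,*

$$\mathbb E_{\pi,P}\max_{g\le i\le h}\frac{L_P(x_i)}{L_P(x_i)+w(x_i)}\le4\sum_{y\in\mathcal X_h}\pi[y]\frac{L_P(y)^2}{L_P(y)+w(y)}.$$

*Proof.* Under $(\pi,P)$, the ratios $Z_i=w(x_i)/L_P(x_i)$ satisfy $\mathbb E[Z_{i+1}\mid x_i]\le Z_i$. The map $z\mapsto(1+z)^{-1/2}$ is convex and decreasing, so $(1+Z_i)^{-1/2}$ is a bounded nonnegative submartingale. The claim is Doob's $L^2$ maximal inequality for this process. ∎

**Lemma B.4.** *For $L\in[0,\infty)^T$, $n\ge1$ and $m=\lfloor n\rfloor$, the coordinates can be split into $m$ groups whose Euclidean norms $N_1,\dots,N_m$ satisfy $\Lambda_n(L)\le4\sum_gN_g$.*

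*Proof.* Sort the coordinates in decreasing order and pad with zeros. Put the ranks $g,g+m,g+2m,\dots$ in group $g$. Then $w=N_m$ is the smallest group norm.

Since $L_{(g+im)}\le L_{(im)}$ for $i\ge1$, each group without its first entry has squared norm at most $w^2$. Hence

$$\Lambda_n(L)\le nw+\sum_{g\le m}L_{(g)}+mw\le3mw+\sum_gN_g\le4\sum_gN_g.$$

If $N_m=0$, only the first $m$ ranks can be nonzero, and the conclusion follows by letting $w\downarrow0$. ∎

**Proof of Theorem 4.1.**

*Lower bound.* Fix $j$ and $\pi$, and let $m=\lfloor n_j\rfloor$. There are at least $2^m$ action sequences $(a_{h_j},\dots,a_{H-1})$, so we can fix a surjection $b$ from them onto $\{\pm1\}^m$. For $y\in\mathcal X_{h_j}$, let $g_y(t)$ be the group of round $t$ when Lemma B.4 is applied to $L(y)$. Draw independent uniform signs $\sigma_t$ and set

$$r_t(\tau)=\tfrac12+\tfrac12\sigma_t\,b_{g_y(t)}(a_{h_j},\dots,a_{H-1}),\qquad y=x_{h_j}.$$

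Since $\pi_t$ is independent of $\sigma_t$, every planner has expected total return $T/2$.

Let the comparator follow $\pi$ until depth $h_j$. At $y$, it plays a sequence whose $g$-th bit is the sign of $\sum_{t:g_y(t)=g}\sigma_tL_t(y)$. Its total return is

$$\frac T2+\frac12\sum_y\pi[y]\sum_{g=1}^m\Big|\sum_{t:g_y(t)=g}\sigma_tL_t(y)\Big|.$$

Khintchine's inequality states that $\mathbb E|\sum_t\sigma_tz_t|\ge\|z\|_2/\sqrt2$ [Szarek, 1976]. With Lemma B.4, the expected regret is at least $(8\sqrt2)^{-1}\sum_y\pi[y]\Lambda_{n_j}(L(y))$. Some fixed choice of signs attains this bound. Take the supremum over $\pi$ and $j$, and use $8\sqrt2<12$.

*Upper bound.* The weights (3.2)–(3.3) are nondecreasing in $t$. They are finite because $w_t(x)\le\sum_{u<t}L_u(x)$.

Fix $y\in\mathcal X_{h_j}$ and $w>0$, and let $t_0$ be the last round with $w_{t_0}(y)<w$. By (3.2) and (B.1),

$$n_jw_{T+1}(y)\le n_jw+L_{t_0}(y)+\sum_{t>t_0}\frac{L_t(y)^2}{L_t(y)+w}\le(n_j+1)w+\sum_t\frac{L_t(y)^2}{L_t(y)+w}.$$

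Taking the infimum over $w$ gives

$$\sum_t\frac{L_t(y)^2}{L_t(y)+w_t(y)}=n_jw_{T+1}(y)\le2\Lambda_{n_j}(L(y)).\tag{B.4}$$

Let block $j$ consist of the depths $h\ge0$ with $2^j\le H-h<2^{j+1}$. It has at most $2^j$ depths and ends at $h_j$. We bound each block's contribution to the two terms of Lemma B.2.

For $h$ in block $j$, let $\pi'$ follow $\pi$ until depth $h$ and then take the maximizing actions in (3.3) for $w_T$. By (B.4),

$$\sum_{x\in\mathcal X_h}\pi[x]w_T(x)=\sum_{y\in\mathcal X_{h_j}}\pi'[y]w_T(y)\le\frac{2\Gamma_j}{n_j}.$$

Each KL divergence is at most $\log A$, so the block contributes at most $2\Gamma_j$ to the first term.

For the second term, bound $\Theta_t$ by the sum of its maxima over the blocks. Lemma B.3 applies within each block. With (B.4), block $j$ contributes at most $3\cdot4\cdot2\,\Gamma_j=24\Gamma_j$. The total is $26\sum_j\Gamma_j$.

The last claim follows because $\mathfrak R_T^\star(\mathcal P)\ge\mathfrak R^\star(P^{1:T})$ for every sequence from $\mathcal P$. ∎

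**Proof of Corollary 4.2.** Apply (B.2) and take $\rho$ in Definition 2 to be the empirical distribution of the sequence. This gives $\Gamma_j\le2T(n_je^{\mathsf C_\alpha(h_j)}/T)^{1-1/\alpha}$, and the upper bound follows.

For the lower bound, fix $\pi$ and $\rho$. Choose a sequence from the support of $\rho$ in which each $P$ appears at least $\lfloor T\rho(P)\rfloor$ times. For every vector $L$,

$$\Lambda_n(L)\ge\inf_{w>0}\Big\{nw+\frac{\|L\|_2^2}{\|L\|_\infty+w}\Big\}\ge2\sqrt n\,\|L\|_2-n\|L\|_\infty.$$

Also $\sum_y\pi[y]\|L(y)\|_\infty\le|\operatorname{supp}\rho|$. Thus

$$\Gamma_j\ge(2-o(1))\sqrt{Tn_j}\sum_y\pi[y]\big(\mathbb E_\rho L_P(y)^2\big)^{1/2}-n_j|\operatorname{supp}\rho|.$$

Apply Theorem 4.1, let $T\to\infty$, and take the supremum over $\pi$ and $\rho$. ∎

The next lemma is used in Appendices C and D.

**Lemma B.5.** *(a) Suppose that, under some policy, a decoder identifies each of $M$ models in $\mathcal P$ from $x_{h_j}$ with probability at least $1/2$. Then $\mathfrak R_T^\star(\mathcal P)\ge\frac1{96}\min\{T,\sqrt{Tn_jM}\}$.*

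*(b) Suppose $\bar L$ is a mixture of transition likelihoods and $L_P\le M\bar L$ for all $P\in\mathcal P$. Then $\mathfrak R_T^\star(\mathcal P)=O(\sqrt{TMH\log A})$.*

*Proof.* (a) By discarding models, assume $M\le T$. Use each model at least $u=\lfloor T/M\rfloor\ge T/(2M)$ times. If $y$ is decoded as $P$, keep only $u$ coordinates of $L(y)$ that belong to $P$. Considering $w\le L_P(y)$ and $w>L_P(y)$ separately gives

$$\Lambda_{n_j}(L(y))\ge\tfrac12L_P(y)\min\{u,\sqrt{n_ju}\}.$$

Hence $\Gamma_j\ge\frac M4\min\{u,\sqrt{n_ju}\}\ge\frac18\min\{T,\sqrt{Tn_jM}\}$. Apply Theorem 4.1.

(b) At each depth, both $\pi[x]\bar L(x)$ and $\pi[x]\mathbb E_\rho L_P(x)$ sum to one. By Cauchy–Schwarz,

$$\sum_x\pi[x](\mathbb E_\rho L_P^2)^{1/2}\le\sum_x\pi[x](M\bar L\,\mathbb E_\rho L_P)^{1/2}\le\sqrt M.$$

Thus $e^{\mathsf C_2(h)}\le M$. Apply Corollary 4.2 with $\sum_j\sqrt{n_j}=O(\sqrt{H\log A})$. ∎

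**Proof of Proposition 4.3.** Let $m_j=U/2^j$, so that $m_j\ge\ell+1$. In a base model, the state at checkpoint $h_j$ is a uniform *label* in $\{1,\dots,m_j\}$, and the state at every other depth is $s_0$. Let $u$ be the likelihood of this model.

Model $(i,c)$ differs from the base model only in that its label at $h_i$ equals $c$. The sequence contains each model $(i,c)$ exactly $2^i$ times. There are thus $U$ rounds of each *type* $i$, and their likelihoods sum to $Uu$.

*First sequence.* At a history $y\in\mathcal X_{h_j}$, each type $i\ge j$ has $2^i$ rounds of likelihood $m_iu(y)$, and its other rounds have likelihood zero. Each type $i<j$ has $U$ rounds of likelihood $u(y)$.

Applying (B.1) to the $2^j$ rounds of type $j$ gives $\Gamma_j\ge U$. Also

$$\|L(y)\|_2^2=u(y)^2U\Big(\sum_{i\ge j}m_i+j\Big)\le3u(y)^2Um_j,$$

so (B.2) gives $\Gamma_j\le2\sqrt3\,U$.

For $i\ge1$ and $1\le p\le2^{i-1}$, let the $p$-th occurrence of model $(i,c)$ pay one exactly when $a_{h_i+p-1}$ equals a fresh random bit. All other rounds pay zero. Different types use disjoint steps, and the label reveals $c$. A comparator can therefore win all $\ell U/2$ of these rounds. A planner wins half in expectation, so $\mathfrak R^\star\ge\ell U/4$.

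*Second sequence.* Name the actions $0$ and $1$. Modify all models, including the base model, so that action $1$ leads to an absorbing state $\bot$. Playing $0$ throughout shows that $\Gamma_j\ge U$ still holds.

Let $j(x)$ be the checkpoint index of the latest label in $x$, or $\ell$ if there is none. Run LWP with the following fixed inputs, where $j=j(x)$.

- Before absorption, $w(x)=2^{j/2}m_ju(x)$ and $\pi_0(1\mid x)=2^{-j-1}$.
- After absorption, $w(x)=m_ju(x)$ and $\pi_0$ is uniform.

The first term in Lemma B.2 is at most the expectation, under $\pi$ and the base model, of

$$\sum_h\frac{w(x_h)}{u(x_h)}\log\frac1{\pi_0(a_h\mid x_h)}.$$

Before absorption, a trajectory has at most $2^j$ steps of index $j$, and at most one of them uses action $1$. Their logarithms sum to at most $j+2$. After absorption, the index stays at its final value $j^*$ for at most $2^{j^*}$ steps. The first term is therefore at most $U\sum_j(j+2)2^{-j/2}+U=O(U)$.

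In a round of type $i$, the ratio $L_t(x)/u(x)$ almost surely equals $m_i$ if $x$ contains the label at $h_i$, and equals one otherwise. The former case requires $j(x)\le i$. Since $m_i/m_j=2^{j-i}$,

$$\Theta_t\le2^{-i/2}+\frac1{\ell+1}+2^{j^*-i}\mathbf 1\{j^*\le i\}.$$

The likelihoods of each type sum to $Uu$. Hence $\sum_t\mathbb E_{\pi,P^t}\Theta_t\le U(\sum_i2^{-i/2}+1+2)=O(U)$. Lemma B.2 gives $\mathfrak R^\star=O(U)$, and Theorem 4.1 then gives $\Gamma_j=O(U)$. ∎

## C Optimization Error

**Proof of Theorem 4.4.** The first term in Lemma B.2 is at most $\lambda H\log A$. The weights satisfy the hypothesis of Lemma B.3 across all depths. With $p=d_{P^t}^\pi$ and $\widehat p=d_{\widehat P}^\pi$, that lemma gives

$$\mathbb E_{\pi,P^t}\Theta_t\le4\sum_\tau\frac{p(\tau)^2}{p(\tau)+\lambda\widehat p(\tau)}.$$

Where $p\le4\widehat p$, the summand is at most $4p/\lambda$. Elsewhere it is at most $p\le4(\sqrt p-\sqrt{\widehat p})^2$. The regret against $\pi$ is therefore at most

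$$\lambda H\log A+\frac{48T}{\lambda}+48\sum_tD^2\big(d_{P^t}^\pi,d_{\widehat P}^\pi\big).$$

Substitute $\lambda$ and use $2\sqrt{48}<14$.

For the converse, let $\widehat P$ stay at $s_0$. For $t=1,\dots,T$, let $P^t$ move at the first step to its own absorbing state with probability $\epsilon/2$, and otherwise stay at $s_0$. Under every policy, its squared Hellinger distance from $\widehat P$ is

$$\frac\epsilon2+\Big(1-\sqrt{1-\epsilon/2}\Big)^2\le\epsilon.$$

Take $\mathcal P=\{\widehat P,P^1,\dots,P^T\}$. By (B.1), $\Lambda_n(L)\ge\|L\|_\infty$, so the sequence $P^{1:T}$ has $\Gamma_0\ge\epsilon T/2$. Theorem 4.1 gives the term $\epsilon T$. Lemma B.5(a) with $M=1$ and $j=\ell$ gives the other term. ∎

**Proof of Corollary 4.5.** Compare the selected model with $(r^\star,P^\star)$ and drop its nonnegative penalty. This gives

$$J_t(\pi_t)-\mathbb E_{\mu_{\rm ref}}[r_t]\le J(\pi_t)-\mathbb E_{\mu_{\rm ref}}[r^\star]+\mathcal E(r^\star,P^\star).$$

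Hence $J(\pi)-J(\pi_t)\le J_t(\pi)-J_t(\pi_t)+e_t(\pi)+\mathcal E(r^\star,P^\star)$. Average over $t$ and apply Theorem 4.4. ∎

## D Technical Proofs for Structured Dynamics

For Theorems 5.1 and 5.2, it suffices to verify both parts of Lemma B.5 with $M$ of order $H^{k/2}$, where $k=dd'$ for regulators. The bound $\mathfrak R_T^\star\le T$ is trivial.

In part (a), we use the uniform policy and $j=\ell-1$. Then $h:=h_j\ge H/2$ and $n_j\ge H/4$. We may assume that $H$ exceeds a constant depending on the class, since $M=1$ and $j=0$ cover the other cases.

**Proof of Theorem 5.1.**

*Upper bound.* Let $\bar L$ average $L_W$ uniformly over the Frobenius ball of radius $c_W+1$. Fix $W$ in the class and a history $x$. The log-likelihood is quadratic in $W$. For $\|\Delta\|_F\le H^{-1/2}$,

$$\log L_{W+\Delta}(x)\ge\log L_W(x)+\langle\nabla_W\log L_W(x),\Delta\rangle-\frac1{2\zeta^2}.$$

The linear term averages to zero over this ball of perturbations. Jensen's inequality gives

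$$\bar L(x)\ge e^{-1/(2\zeta^2)}\big((c_W+1)\sqrt H\big)^{-k}L_W(x).$$

*Lower bound.* Write $\phi_i=\phi(s_i,a_i)$ and $\Sigma=\sum_{i<h}\phi_i\phi_i^\top$. Given $x_i$, the $i$-th summand has mean at least $\gamma I$. The sum of the centered terms is a martingale with expected squared Frobenius norm at most $h$. By Markov's inequality, $\Sigma\succeq(\gamma h/2)I$ with probability at least $3/4$ for large $H$.

Similarly, $\mathbb E\|\sum_{i<h}\varepsilon_i\phi_i^\top\|_F^2\le\zeta^2d'h$. This norm is thus at most $2\zeta\sqrt{d'h}$ with probability at least $3/4$. On both events, the least-squares estimate satisfies

$$\|\widehat W-W\|_F=\Big\|\Big(\sum_{i<h}\varepsilon_i\phi_i^\top\Big)\Sigma^{-1}\Big\|_F\le\frac{4\zeta\sqrt{d'}}{\gamma\sqrt h}.$$

The class contains $\Omega(H^{k/2})$ matrices separated by three times this distance. Rounding $\widehat W$ to the nearest one gives the decoder. ∎

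**Proof of Theorem 5.2.** A *context* consists of a factor, a value of its parents, and an action. There are $k/(B-1)$ contexts. The likelihood of a history is a product over contexts of i.i.d. likelihoods, each for a string of length less than $H$.

*Upper bound.* On a string of length $m$ over $B$ symbols, the $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ mixture is at least $c_B(m+1)^{-(B-1)/2}$ times every i.i.d. likelihood, where $c_B>0$ depends only on $B$ [Krichevsky & Trofimov, 1981]. Give each context an independent prior of this form. The resulting mixture satisfies $L_P\le O(H^{k/2})\bar L$.

*Lower bound.* Restrict the $k$ free probabilities to $[\frac1{2B},\frac1B]$, so that every conditional probability is at least $\frac1{2B}$. At each step after the first, each context then occurs with conditional probability at least $p_0=(2B)^{-d}/A$. Its count dominates a $\mathrm{Binomial}(h-1,p_0)$ variable. For large $H$, all contexts occur at least $m=\lceil p_0H/4\rceil$ times with probability at least $3/4$.

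Generate the outcomes of each context from its own i.i.d. list. By Chebyshev's inequality and a union bound, the first $m$ entries of these lists estimate all $k$ parameters within $\sqrt{k/m}$ with probability at least $3/4$. A grid of spacing $3\sqrt{k/m}$ in the parameter cube has $\Omega(H^{k/2})$ points. Rounding identifies each with probability at least $1/2$. ∎

**Proof of Theorem 5.3.** Suppose $\beta<C$. By the channel coding theorem [Cover & Thomas, 2006], for large $H$ there are $T$ words in $\mathcal Q^{H-1}$ that can each be decoded from the output with probability at least $1/2$. A word $(Q_0,\dots,Q_{H-2})$ defines the model $P_h(\cdot\mid s,a)=Q_h$. Apply Lemma B.5(a) with $j=0$ and $M=T$.

Suppose $\beta>C$. Let $q$ attain the minimum defining $C$, and put

$$D_\alpha=\max_{Q\in\mathcal Q}\frac1{\alpha-1}\log\sum_{s:q(s)>0}Q(s)^\alpha q(s)^{1-\alpha}.$$

Every $Q\in\mathcal Q$ is absolutely continuous with respect to $q$. Since $\mathcal Q$ and the state space are finite, $D_\alpha\to C$ as $\alpha\downarrow1$. Fix $\alpha\in(1,2]$ with $D_\alpha<\beta$.

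Let $\bar L(x)=\prod_{i=1}^hq(s_i)$ for $x\in\mathcal X_h$. Apply Jensen's inequality under the law $\pi[x]\bar L(x)$, and then sum out one step at a time:

$$\sum_x\pi[x](\mathbb E_\rho L_P^\alpha)^{1/\alpha}\le\Big(\mathbb E_\rho\sum_{x:\bar L(x)>0}\pi[x]L_P^\alpha\bar L^{1-\alpha}\Big)^{1/\alpha}\le e^{h(\alpha-1)D_\alpha/\alpha}.$$

Thus $\mathsf C_\alpha(h)\le HD_\alpha$. Corollary 4.2 now gives

$$\frac{\mathfrak R_T^\star(\mathcal P)}T\le52(\ell+1)\big(H\log_2A\cdot e^{-(\beta-D_\alpha)H}\big)^{1-1/\alpha},$$

which tends to zero exponentially fast. ∎
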